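\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Stabilizing and Selecting Nash Equilibria\\ by Excitation in Adaptive Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Persistent excitation does not ensure that Adaptive Dynamic Programming learns a Nash equilibrium of a nonzero-sum differential game, because the equilibrium can repel the policy iteration. We show that the probing signal itself can remove this instability. The system has at least two states and a controllable linearization. The players run gradient critics over finite evaluation windows, with one offset weight each and with distinct, suitably scaled constant learning rates. In a linear-quadratic game, a sum of sinusoids of arbitrarily small bandwidth then makes any nondegenerate stabilizing linear feedback Nash equilibrium locally exponentially stable. Nondegeneracy is necessary. If all players influence each other, the design needs the initial control laws but only a priori bounds in place of the costs. Near nondegenerate smooth equilibria of nonlinear games, polynomial critics converge under small excitation up to the order of the Taylor remainder. For generic linear-quadratic games with scalar inputs, at least three states and at least one equilibrium, switching among such signals gives convergence from almost all stabilizing initial weights. A designer who knows the game can prescribe which equilibrium is learned.
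\end{abstract}

\begin{IEEEkeywords}
Adaptive Dynamic Programming, Differential Games, Persistent Excitation, Policy Iteration.
\end{IEEEkeywords}

\section{Introduction}
A gradient estimator converges exponentially when its regressor is persistently excited (PE), and in linear systems PE is decided by counting spectral lines \cite{Boyd}. Adaptive Dynamic Programming (ADP) for differential games \cite{Vamvoudakis,Liu} needs PE of nonlinear regressors. Karg, K\"opf, Braun and Hohmann \cite{Karg} gave frequency conditions for polynomial regressors. Their goal was a probing signal, computed in advance and compatible with low-pass constraints, under which players who do not know each other's costs learn a Nash equilibrium. They also pointed out that PE leaves degrees of freedom in the signal.

PE, however, only ensures that a fixed policy is evaluated correctly. Probing has the same role in recent off-policy methods, where it serves to reproduce the exact iterates \cite{Wang}. Convergence of the iteration itself \cite{LiGajic} requires further conditions on the game, even locally \cite{Nortmann}. Policy gradient methods can also avoid the equilibria of linear-quadratic (LQ) games \cite{Mazumdar}, although enough system noise gives convergence of the natural gradient over a finite horizon \cite{Hambly}. A related obstruction holds for uncoupled dynamics in finite games \cite{Hart}.

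Known ways to change the stability of an equilibrium act on the learning rule. Toonsi and Shamma \cite{Toonsi} stabilize isolated completely mixed equilibria of finite games by filters designed for the given game. Preconditioners are studied in \cite{Mahesh,PG}.

We instead keep the gradient critics, with constant gains and one added offset weight, and use the freedom in the probing signal. Our main result is that a band-limited multisine locally stabilizes any nondegenerate equilibrium, however strongly the players are coupled (Theorem~\ref{th:main}). It assumes a controllable linearization of order at least two and distinct, suitably scaled learning rates. In nonlinear games it holds up to the approximation error of the critics. The reason is that excitation can rotate the error of a critic as well as shrink it. We prove that every rotation can be approximated, independently for each player, through one common plant. For generic LQ games with scalar inputs and at least three states, this also yields convergence from almost all stabilizing weights whenever an equilibrium exists, and selection among the equilibria (Theorem~\ref{th:global}).

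The proofs borrow the ideas of vibrational control \cite{Meerkov}, stabilization by rotation \cite{Crauel} and ensemble control \cite{LiKhaneja}. That the order of truthful data can steer a gradient learner was observed in \cite{Shumailov}.

Section~\ref{sec:problem} states the problem and shows that PE is insufficient. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:global} treats distant initial weights. An example follows in Section~\ref{sec:example}.

\section{Problem Definition}\label{sec:problem}
Consider $N\geq2$ players and the system
\begin{equation}
\dot x=f(x)+\sum_{j=1}^N g_j(x)u_j=f(x)+g(x)u,\quad x\in\R^n .
\end{equation}
Player $i$ minimizes the integral over $[0,\infty)$ of $r_i(x,u)=q_i(x)+\sum_j u_j\T R_{ij}u_j$, where $R_{ii}\succ0$ and $R_{ij}\succeq0$.

\begin{assumption}\label{as:plant}
The data are smooth near $0$, with $f(x)=Ax+O(|x|^2)$, $g_j(0)=B_j\neq0$ and $q_i(x)=x\T Q_ix+O(|x|^3)$, $Q_i\succ0$. Moreover, $n\geq2$ and $(A,B)$ is controllable, where $B=[B_1\ \cdots\ B_N]$.
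\end{assumption}

\begin{definition}
An \emph{equilibrium} is a tuple of smooth functions $V_i^*=x\T P_ix+O(|x|^3)$ that solve
\begin{equation}\label{eq:hj}
\begin{aligned}
0&=(\nabla V_i^*)\T(f+g\mu^*)+r_i(x,\mu^*),\\
\mu_i^*&=-\tfrac12R_{ii}^{-1}g_i\T\nabla V_i^*
\end{aligned}
\end{equation}
near $0$, such that $A_*=A-\sum_jB_jF_j^*$ is Hurwitz, where $F_j^*=R_{jj}^{-1}B_j\T P_j$. In LQ games we consider quadratic $V_i^*$.
\end{definition}

These are the usual equations of a stabilizing feedback Nash equilibrium. We fix a probing amplitude $\varepsilon>0$ and use normalized units throughout, replacing $(x,u,V)$ by $(x/\varepsilon,u/\varepsilon,V/\varepsilon^2)$. An LQ game is unchanged by this. A nonlinear game becomes $O(\varepsilon)$-close to its LQ part on bounded sets.

Let $\phi:\R^n\to\R^h$ list the monomials of degrees $2,\dots,D$, with any nonzero coefficients. Then $h=3$ or $h\geq6$. Weights $\theta=(\theta_1,\dots,\theta_N)\in\R^m$, $m=Nh$, define the control laws $\mu_{\theta,i}=-\frac12R_{ii}^{-1}g_i\T\nabla(\theta_i\T\phi)$. We write $-F(\theta)x$ for their linear part and put $A_\theta=A-BF(\theta)$.

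The policy iteration runs in windows of length $\tau$. In window $k$ the input is $u=\mu_{\theta^k}(x)+\hat u(t)$, where $\hat u$ is the excitation. Player $i$ starts from $w_i=\theta_i^k$, $\beta_i=0$ and integrates
\begin{equation}\label{eq:critic}
\begin{aligned}
\dot w_i&=-\eta\gamma_i\,\sigma\delta_i,\qquad \dot\beta_i=-\kappa\,\delta_i,\\
\delta_i&=\beta_i+\sigma\T w_i+r_i(x,\mu_{\theta^k}),\\
\sigma&=\tfrac{\partial\phi}{\partial x}\,(f+g\mu_{\theta^k}).
\end{aligned}
\end{equation}
The final value of $w_i$ becomes $\theta_i^{k+1}$. This is the off-policy gradient scheme simulated in \cite{Karg}, with two changes: the evaluation time is fixed, and the Bellman error has a scalar offset $\beta_i$. No player uses another player's cost.

\begin{assumption}\label{as:rates}
The relative learning rates $\gamma_1,\dots,\gamma_N$ are positive and distinct.
\end{assumption}

Assumptions~\ref{as:plant} and~\ref{as:rates} hold from now on. If $r_i$ is deleted from \eqref{eq:critic}, the initial value of $w_i$ is mapped to its final value by a matrix $\Phi_i^k$. Put $\Phi^k=\diag(\Phi_1^k,\dots,\Phi_N^k)$. Along this homogeneous equation,
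\begin{equation}\label{eq:energy}
\tfrac{\mathrm d}{\mathrm dt}\big(|w_i|^2/(\eta\gamma_i)+\beta_i^2/\kappa\big)=-2\delta_i^2,
\end{equation}
so $\|\Phi^k\|\leq1$. Exact policy evaluation corresponds to $\Phi^k=0$.

\begin{definition}
Let $\mathcal L_M$ be the matrix of $V\mapsto(\nabla V)\T Mx$ in the basis $\phi$. The \emph{coupling matrix} $J\in\R^{m\times m}$ of an equilibrium has the blocks $J_{ij}=\mathcal L_{A_*}^{-1}\mathcal L_{M_{ij}}$, where $M_{ii}=A_*$ and
\begin{equation}
M_{ij}=-B_jR_{jj}^{-1}(B_j\T P_i-R_{ij}F_j^*),\quad i\neq j.
\end{equation}
The equilibrium is \emph{nondegenerate} if $\det J\neq0$. We call $J$ \emph{connected} if the directed graph of its nonzero blocks is strongly connected.
\end{definition}

The matrix $\mathcal L_{A_*}$ is invertible because its eigenvalues are sums of eigenvalues of $A_*$. Note that $J_{ii}=I$.

Let $\theta^*$ be the weights of the Taylor polynomials of degree $D$ of the normalized $V_i^*$, and let $e^k=\theta^k-\theta^*$. Put $\Delta=0$ if all $V_i^*$ are polynomials of degree at most $D$, and $\Delta=\varepsilon^{D-1}$ otherwise. Finally, define
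\begin{equation}
S(\Phi,J)=I-(I-\Phi)J .
\end{equation}

\begin{lemma}\label{lem:rec}
Fix $\eta,\kappa,\tau$ and a bound on $x$ in window $k$. For small $\varepsilon$ and $e^k$,
\begin{equation}\label{eq:rec}
e^{k+1}=S(\Phi^k,J)e^k+O(|e^k|^2+\varepsilon|e^k|+\Delta).
\end{equation}
In an LQ game the remainder is $O(|e^k|^2)$.
\end{lemma}
\begin{proof}
The function $H_i(x,\theta)=\sigma\T\theta_i+r_i(x,\mu_\theta)$ is quadratic in $\theta$. By \eqref{eq:hj} and Taylor's theorem, $H_i(x,\theta^*)=O(\Delta)$. Up to $O(\varepsilon|v|)$, its derivative at $\theta^*$ with respect to $\theta_j$ in the direction $v$ is
\[
\nabla(v\T\phi)\T M_{ij}x=\big(\tfrac{\partial\phi}{\partial x}A_*x\big)\T J_{ij}v .
\]
Thus $\varrho_i=H_i(x,\theta^k)-\sigma\T(Je^k)_i$ has the size of the remainder in \eqref{eq:rec}. With $z=w-\theta^k+Je^k$ we have $\delta_i=\beta_i+\sigma\T z_i+\varrho_i$. By variation of constants, $z$ ends at $\Phi^kJe^k+O(\sup|\varrho|)$, which is \eqref{eq:rec}.
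\end{proof}

Recall that $\sigma$ is PE if $\int_t^{t+T}\sigma\sigma\T\succeq\alpha I$ for some $T,\alpha>0$ and all $t$.

\begin{proposition}\label{prop:no}
Consider an LQ game with $D=2$ and any $\eta,\kappa,\tau>0$.

a) If $\det J=0$, no bounded excitation makes $\theta^*$ locally exponentially stable.

b) If $\det J<0$, then $\theta^*$ is unstable under exact policy evaluation. It is also unstable under every continuous $\tau$-periodic excitation whose steady state at $\theta^*$ makes $\sigma$ PE.
\end{proposition}
\begin{proof}
a) For $e^0\in\ker J$, \eqref{eq:rec} gives $e^k=e^0+O(|e^0|^2)$ for each fixed $k$.

b) In the periodic steady state, $\Phi^k=\Phi$ is constant. If $|\Phi_iv|=|v|$, then \eqref{eq:energy} gives $\delta_i\equiv0$, hence $\sigma\T v\equiv0$ and $v=0$. So $\|\Phi\|<1$, which also holds for $\Phi=0$. Therefore $\det(I-S(\Phi,J))=\det(I-\Phi)\det J<0$, and $S(\Phi,J)$ has a real eigenvalue above $1$. The derivative of the window map of $(x,\theta)$ is block triangular and has $S(\Phi,J)$ as a diagonal block.
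\end{proof}

Fix any bandwidth $\bar\omega>0$. A real finite sum $\hat u(t)=\sum_\omega a_\omega e^{\ii\omega t}$ is an \emph{admissible multisine} if all $|\omega|<\bar\omega$ and $|\hat u(t)|\leq1$ for all $t$.

\begin{problem}\label{pr:1}
Find an admissible multisine under which $\theta^*$ attracts the iteration, without knowing the costs exactly.
\end{problem}

\section{Sufficient Conditions for Stabilization}\label{sec:main}
PE concerns the symmetric matrix $\langle\sigma\sigma\T\rangle$, where $\langle\cdot\rangle$ is the time average. Our design rests on a skew-symmetric matrix.

\begin{definition}
Let $A_c=A-BF$ be Hurwitz and $\sigma=\frac{\partial\phi}{\partial x}A_cx$. The \emph{area matrix} of a multisine is $\Lambda=\langle\sigma\dot\sigma\T\rangle$, taken along the steady state of
\begin{equation}\label{eq:lin}
\dot x=A_cx+B\hat u .
\end{equation}
\end{definition}

Let $\mathfrak k_i$ consist of the $m\times m$ matrices whose only nonzero block is a skew-symmetric block $(i,i)$. Put $\mathfrak k=\bigoplus_i\mathfrak k_i$, $\Gamma=\diag(\gamma_1I_h,\dots,\gamma_NI_h)$ and $a\wedge b=ab\T-ba\T$.

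\begin{lemma}\label{lem:area}
The area matrices of admissible multisines generate the Lie algebra $\so(h)$. The matrices $\diag(\gamma_1\Lambda,\dots,\gamma_N\Lambda)$ generate $\mathfrak k$.
\end{lemma}
\begin{proof}
Let $\mathfrak a$ be the Lie algebra generated by the area matrices. We use Heymann's lemma \cite{Heymann} and the controllable canonical form. They give linear coordinates in which $x=(y,\dot y,\dots,y^{(n-1)})$ solves \eqref{eq:lin} for every scalar $y$, with $\hat u$ linear in $y,\dots,y^{(n)}$. The entries of $\sigma$ form a basis of the polynomials with terms of degrees $2,\dots,D$.

\emph{Step 1: Removing the constraints.} For $y=\sum_{|j|\leq M}c_je^{jzt}$, define the area as the constant term of $\sigma\dot\sigma\T$, viewed as a Laurent polynomial in $e^{zt}$. This is a polynomial in $(c,z)$. A linear functional that annihilates $\mathfrak a$ annihilates it for small $c$ with $c_{-j}=\bar c_j$ and small imaginary $z$, hence identically. So $\mathfrak a$ contains the areas of all real trigonometric polynomials $y$. It also contains the areas for real $(c,z)$, and their homogeneous parts in $c$.

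\emph{Step 2: A copy of $\so(3)$.} The part of degree four in $c$ involves only the quadratic entries of $\sigma$. These identify the symmetric square of $\R^n$ with a subspace of $\R^h$. Put $v_z=(1,z,\dots,z^{n-1})$. The signals $e^t+e^{-t}$ and $e^t+e^{-3t}$ give nonzero multiples of
\[
v_1^2\wedge v_{-1}^2\quad\text{and}\quad v_1^2\wedge v_1v_{-3}.
\]
The three products are linearly independent, as reduction modulo $v_1$ shows. So $\mathfrak a\supseteq\so(E)$, where $E$ is their span.

\emph{Step 3: Irreducibility.} Suppose that $\R^h$ is the orthogonal sum of two nonzero invariant subspaces. The polynomials $v\T\sigma$ then split into two nonzero spaces $\mathcal P_1,\mathcal P_2$ with
\begin{equation}\label{eq:split}
\langle p\dot q\rangle=\langle q\dot p\rangle=0\quad(p\in\mathcal P_1,\ q\in\mathcal P_2)
\end{equation}
along all trigonometric polynomials. Insert $1+\lambda y$ for $y$ and expand in $\lambda$ around $x_0=(1,0,\dots,0)$.

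The differentials of $p$ and $q$ at $x_0$ act on $y$ as $a(\mathrm d/\mathrm dt)$ and $b(\mathrm d/\mathrm dt)$, for polynomials $a,b$ of degree below $n$. Together, these $a$ and $b$ span all such polynomials. For $y=\cos jt$, $j\in\mathbb N$, \eqref{eq:split} shows that $a(-s)b(s)$ is even. Thus $b/a$ is even whenever $a\neq0$. If both spaces had nonzero differentials, the quotient of any two nonzero polynomials of degree below $n$ would be even. This fails for $s$ and $1$. So we may assume that the differentials of $\mathcal P_1$ give all linear forms.

Take $0\neq q\in\mathcal P_2$, and let $\bar q$ be the lowest nonzero homogeneous part of $q-q(x_0)$ at $x_0$. By \eqref{eq:split},
\[
\big\langle\bar q(y,\dots,y^{(n-1)})\,y^{(j)}\big\rangle=0,\quad j=1,\dots,n,
\]
for all $y$. Let $y^{(o)}$ be the highest derivative in $\bar q$. If $o\geq1$, the Euler--Lagrange expression of $G=\bar q\,y^{(o)}$ must vanish identically. But its coefficient of $y^{(2o)}$ is $\pm\partial^2G/\partial(y^{(o)})^2\neq0$. If $o=0$, then $\bar q$ is a multiple of $y^l$ with $l\geq1$, and $\langle y^l\ddot y\rangle=-l\langle y^{l-1}\dot y^2\rangle\neq0$ for $y=2+\cos t$. Both cases are contradictory, so $\mathfrak a$ is irreducible.

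\emph{Step 4: All rotations.} Take a maximal $E$ with $\dim E\geq3$ and $\so(E)\subseteq\mathfrak a$. If $E\neq\R^h$, some $X\in\mathfrak a$ has a nonzero block $C:E^\perp\to E$. Subtract the $\so(E)$ part of $X$. A bracket with $K\in\so(E)$ now gives the off-diagonal skew matrix with block $KC$. Products of elements of $\so(E)$ span all linear maps of $E$. Hence $E\wedge v\subseteq\mathfrak a$ for some $0\neq v\in E^\perp$, contradicting maximality. So $\mathfrak a=\so(h)$.

\emph{Step 5: Independence of the players.} The algebra generated by the matrices $\diag(\gamma_i\Lambda)$ projects onto each $\mathfrak k_i$, and $\mathfrak k_i$ is simple because $h\neq4$. Let $\mathfrak i_j$ be its ideal of elements with zero $j$-th block. For $i\neq j$, the projection of $\mathfrak i_j$ to $\mathfrak k_i$ is zero or onto. If it were zero, an automorphism of $\so(h)$ would send every $\gamma_j\Lambda$ to $\gamma_i\Lambda$. This is impossible, since automorphisms preserve the definite Killing form and $\gamma_i\neq\gamma_j$. Iterated brackets of the ideals $\mathfrak i_j$, $j\neq i$, therefore give $\mathfrak k_i$.
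\end{proof}

We call $e^{-t\Gamma}O$ a \emph{damped rotation} if $t\geq0$ and $O$ is block diagonal with blocks in $SO(h)$. The next lemma says that excitation can impose any periodic sequence of damped rotations on the critics.

\begin{lemma}\label{lem:real}
Let $\mathcal A$ be a compact set of Hurwitz matrices $A-BF$. Let $\Psi_0,\Psi_1,\dots$ be a periodic sequence of damped rotations, and let $\rho>0$. There is $\bar x\geq2$ with the following property. For all large $\kappa$, and then all small $\eta$, there are $\tau$ and finitely many admissible multisines, one of which is assigned to each $A_c\in\mathcal A$. If \eqref{eq:lin} is driven in window $k$ by the multisine assigned to $A_c$, and $|x(k\tau)|\leq\bar x$, then
\[
\|\Phi^k-\Psi_k\|\leq\rho,\qquad |x((k+1)\tau)|\leq\bar x-1 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

It remains to choose the sequence without knowing $J$.

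\begin{assumption}\label{as:J}
$\mathcal J$ is a compact set of invertible $m\times m$ matrices with $J_{ii}=I$. Either all its elements are connected, or it has only one element.
\end{assumption}

\begin{lemma}\label{lem:sched}
Under Assumption~\ref{as:J}, there are damped rotations $\Psi_0,\dots,\Psi_{L-1}$ with
\begin{equation}\label{eq:contr}
\|S(\Psi_{L-1},J)\cdots S(\Psi_0,J)\|\leq\tfrac18\quad\forall J\in\mathcal J .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sched}.
\end{proof}

We can now solve Problem~\ref{pr:1}.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:plant}--\ref{as:J} hold, and let $\mathcal A$ be a compact set of Hurwitz matrices $A-BF$. For all large $\kappa$, and then all small $\eta$, there are $\tau$, $L$ and finitely many admissible multisines, one of which is assigned to each matrix in $\mathcal A$. They depend on the game only through $B$, $\mathcal A$ and $\mathcal J$, and they have the following property.

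For every equilibrium with $J\in\mathcal J$ there are $c,C>0$ such that, if $\varepsilon\leq c$, $|e^0|\leq c$, $|x(0)|\leq1$ and $A_{\theta^0}\in\mathcal A$, then the multisine assigned to $A_{\theta^0}$ yields $|x(t)|\leq C$ for all $t\geq0$ and
\begin{equation}\label{eq:main}
|\theta^k-\theta^*|\leq C\,2^{-k/L}|\theta^0-\theta^*|+C\Delta\quad\forall k\geq0 .
\end{equation}
\end{theorem}
\begin{proof}
Take the $\Psi_k$ of Lemma~\ref{lem:sched} and extend them periodically. Choose $\rho$ so that \eqref{eq:contr} holds with the bound $\frac14$ when each $\Psi_k$ is perturbed by at most $2\rho$. Apply Lemma~\ref{lem:real} and fix $\kappa,\eta,\tau$.

In window $k$, compare the plant and the regressor with those of \eqref{eq:lin} for $A_c=A_{\theta^0}$. On bounded sets they differ by $O(\varepsilon+|e^0|+|e^k|)$. The window has fixed length, so Gronwall's inequality gives $c_1>0$, independent of $k$, with the following property. If $\varepsilon,|e^0|,|e^k|\leq c_1$ and $|x(k\tau)|\leq\bar x$, then $x$ is uniformly bounded in the window, $|x((k+1)\tau)|\leq\bar x$ and $\|\Phi^k-\Psi_k\|\leq2\rho$.

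Apply Lemma~\ref{lem:rec} in $L$ consecutive windows. If $\varepsilon$ and $|e^{jL}|$ are small, the intermediate errors are $O(|e^{jL}|+\Delta)$ and
\begin{align*}
|e^{(j+1)L}|&\leq\tfrac14|e^{jL}|+C_1\big(|e^{jL}|^2+\varepsilon|e^{jL}|+\Delta\big)\\
&\leq\tfrac12|e^{jL}|+C_1\Delta .
\end{align*}
Since $\Delta\leq\varepsilon$, the smallness conditions persist by induction when $c$ is small. This proves \eqref{eq:main}.
\end{proof}

For LQ games with $D=2$, Theorem~\ref{th:main} and Proposition~\ref{prop:no} give an exact criterion: \emph{an equilibrium can be made locally exponentially stable by excitation and constant gains if and only if it is nondegenerate.} The hypotheses on $J$ almost always hold.

\begin{lemma}\label{lem:gen}
Fix $B$ and the $R_{ij}$. For almost all $(A,Q_1,\dots,Q_N)$, every equilibrium has an invertible, connected $J$ for every $D$. For $D=2$, this holds for each $A$ and almost all $(Q_1,\dots,Q_N)$.
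\end{lemma}
\begin{proof}
The quadratic terms of \eqref{eq:hj} give
\[
Q_i=-A_*\T P_i-P_iA_*-\textstyle\sum_j(F_j^*)\T R_{ij}F_j^* .
\]
Together with $A=A_*+\sum_jB_jF_j^*$, this defines a polynomial map $(A_*,P)\mapsto(A,Q)$ between spaces of equal dimension. Such a map preserves null sets. The polynomial $\det[\mathcal L_{M_{ij}}]$ is nonzero at $A_*=-I$, $P=0$. For $i\neq j$, $\mathcal L_{M_{ij}}$ is linear in $P$ and nonzero at $P_i=I$, $P_j=0$. So the exceptional pairs $(A_*,P)$ form a null set.

For fixed $A$, connectedness follows in the same way. If $D=2$, the derivative of $P\mapsto Q$ is $-[\mathcal L_{M_{ij}}]$, and Sard's theorem gives invertibility.
\end{proof}

\begin{remark}
One may take for $\mathcal J$ all $J$ for which $\|J\|$, $\|J^{-1}\|$ and every $1/\|J_{ij}\|$ are at most a given number. This number is then the only prior information on the costs. The matrix $A_{\theta^0}$ is known from the initial control laws, which the signals of \cite{Karg} also use. Player~1 can supply all of the excitation if $(A_c,B_1)$ is controllable for all $A_c\in\mathcal A$, since the proofs only need controllability from the probed inputs.
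\end{remark}

\begin{remark}
In the original units, \eqref{eq:main} gives an asymptotic value function error $O(\varepsilon^{D+1})$ on $|x|\leq\varepsilon$, the order of the Taylor remainder. The error vanishes if the equilibrium value functions lie in the span of $\phi$. The value functions of the intermediate policies need not lie in it.
\end{remark}

\section{An Excitation Procedure for Distant Initial Weights}\label{sec:global}
\begin{assumption}\label{as:lq}
The game is LQ, $D=2$, $n\geq3$, and every player has a scalar input.
\end{assumption}

Let $\Theta$ be the set of weights with $A_\theta$ Hurwitz. For $\theta\in\Theta$, let $\pi(\theta)$ be the weights of the true value functions of $\mu_\theta$, and put $d(\theta)=\theta-\pi(\theta)$. The vector $\pi(\theta)$ depends on $\theta$ only through $F(\theta)$. Since $r_i=-\sigma\T\pi_i$, the iteration is exactly
\begin{equation}\label{eq:exact}
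\theta^{k+1}=\theta^k-(I-\Phi^k)\,d(\theta^k).
\end{equation}
The equilibria are the zeros of $d$, and the derivative of $d$ at such a zero is $J$.

Small rotations thus move $\theta$ along the vector fields $Kd(\theta)$, $K\in\mathfrak k$. Let $\Sigma\subset\Theta$ be the set where these fields and their first Lie brackets do not span $\R^m$. It is semialgebraic and closed in $\Theta$.

\begin{lemma}\label{lem:sigma}
Under Assumption~\ref{as:lq}, $\Theta$ is connected. For all $R_{ij}$ and almost all $(Q_1,\dots,Q_N)$, the set $\Sigma$ has codimension at least two.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sigma}.
\end{proof}

Call a game \emph{generic} if $\Sigma$ has codimension at least two and every equilibrium has an invertible, connected $J$. By Lemmata~\ref{lem:gen} and~\ref{lem:sigma}, almost all state costs give generic games.

\begin{theorem}\label{th:global}
Let Assumptions~\ref{as:plant}, \ref{as:rates} and~\ref{as:lq} hold, and fix $A$, $B$ and the $R_{ii}$. Let $\mathcal Z$ be a compact set of pairs, each consisting of a generic game that has an equilibrium and of initial weights $\theta^0\in\Theta\setminus\Sigma$.

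For all large $\kappa$, and then all small $\eta$, there are $\tau$ and a rule that picks one of finitely many admissible multisines in each window, observing only $F(\theta^0),\dots,F(\theta^k)$. For every pair in $\mathcal Z$ and $|x(0)|\leq1$, this rule keeps $x$ bounded and $\theta^k\in\Theta$, and $\theta^k$ converges exponentially to an equilibrium. If $\mathcal Z$ is a single pair, any equilibrium of the game can be prescribed as the limit.
\end{theorem}
\begin{proof}
By the implicit function theorem, nondegenerate equilibria persist under small changes of the game. Since $\mathcal Z$ is compact and $\Theta$ is connected, some connected open set $\mathcal O$ with compact closure in $\Theta$ contains all $\theta^0$ and an equilibrium of each game. Let $\chi$ be a smooth function with compact support in the set of stabilizing gains and with $\chi=1$ on $F(\mathcal O)$. Within that set, choose a compact neighborhood $\mathcal Y$ of the support and a compact neighborhood $\mathcal Y'$ of $\mathcal Y$.

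\emph{Step 1: Final phase.} The equilibria of our games with gains in $\mathcal Y'$ form a compact set. Apply Lemma~\ref{lem:sched} to their coupling matrices. By \eqref{eq:exact}, there are $r,\rho>0$ such that the periodic sequence $\Psi_k$, realized with accuracy $\rho$, gives exponential convergence from distance at most $r$ to any of these equilibria. Meanwhile the gains stay in a fixed compact set of stabilizing gains.

\emph{Step 2: Test.} Put $\|d\|_\circ=\max_K|F(Kd)|$, where $K$ runs through a basis of $\mathfrak k$. This is a norm. Indeed, if $d_i\neq0$, the vectors $Kd$ with $K\in\mathfrak k_i$ fill $d_i^\perp$, and $\theta_i\mapsto F_i(\theta)$ has rank $n>1$. Compactness and the implicit function theorem give $c>0$ such that $F(\theta)\in\mathcal Y$ and $\|d(\theta)\|_\circ\leq4c$ place $\theta$ within distance $r$ of an equilibrium of the same game with gains in $\mathcal Y'$.

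A window with $\Phi=e^{\lambda K}$ changes the observed gains by $\lambda F(Kd)+O(\lambda^2)$. Hence, uniformly on compact sets, a fixed number of windows measures $\|d\|_\circ$ to within $c$ while moving $\theta$ arbitrarily little.

\emph{Step 3: Search.} The fields $\chi(F(\theta))Kd(\theta)$ grow at most linearly. They are therefore complete, and their flows keep the gains in the support of $\chi$. Replacing $K$ by $-K$ reverses a flow.

For each pair in $\mathcal Z$, the set $\mathcal O\setminus\Sigma$ is connected and dense in $\mathcal O$. By Chow's theorem \cite{Jurdjevic}, a finite composition of these flows takes $\theta^0$ to a point with $\|d\|_\circ<c$. The same matrices $K$ and durations work for all nearby pairs. So finitely many compositions $W_1,\dots,W_M$ suffice for $\mathcal Z$.

The rule executes $W_1$ and then the test. If the measured value is at most $3c$, it starts the final phase. Otherwise it executes $W_1^{-1}$ and $W_2$, tests again, and so on.

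\emph{Step 4: Realization.} By \eqref{eq:exact}, windows with $\Phi=\exp(\lambda\chi(F(\theta^k))K)$ form a consistent Euler scheme for these flows. Round $\chi$ to a fine finite grid. For small $\lambda$ and accurate $\Phi^k$, the finite search is then reproduced as closely as desired, uniformly on $\mathcal Z$, with gains in $\mathcal Y$. The test accepts at the latest after a successful $W_j$, where $\|d\|_\circ\leq2c$. It accepts only when $\|d\|_\circ\leq4c$, so the final phase converges.

Only finitely many damped rotations occur, and all closed-loop matrices lie in a compact set $\mathcal A$. Apply Lemma~\ref{lem:real} to a periodic sequence listing all these rotations. After a time shift by a multiple of $\tau$, each of them is available in each window. The same lemma bounds the state.

For a single pair, let $\mathcal O$ contain the prescribed equilibrium, steer to within distance $r$ of it, and start the final phase.
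\end{proof}

\begin{remark}
Steps 3 and 4 also show that a designer who knows the game can bring the learned weights arbitrarily close to any point of $\Theta$, although all data seen by the critics are truthful.
\end{remark}

\section{Example}\label{sec:example}
In the example of \cite{Karg} the two costs are proportional. This gives $J=I$, so that PE suffices locally.

Now let $N=n=D=2$, $\phi=(x_1^2,x_1x_2,x_2^2)$, $B_i=R_{ii}=I$, $R_{12}=R_{21}=0$ and
\[
A=\diag(\tfrac32,0),\quad Q_1=\tfrac34I,\quad Q_2=\diag(1,\tfrac34).
\]
This LQ game has the equilibrium $P_1=\diag(\frac32,\frac12)$, $P_2=\diag(1,\frac12)$, with $A_*=-I$ and
\[
J_{12}=\diag(\tfrac32,1,\tfrac12),\qquad J_{21}=\diag(1,\tfrac34,\tfrac12).
\]
Since $\det J=-3/32$, Proposition~\ref{prop:no}b) applies to this game and to all nearby games. Exact policy iteration has the eigenvalues $\pm\sqrt{3/2}$.

Take $\gamma_1=\ln2$, $\gamma_2=\ln\frac53$ and the half turns $O_1=\diag(-1,-1,1)$, $O_2=\diag(-1,1,-1)$. Use the four damped rotations
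\[
e^{-\Gamma},\quad\diag(O_1,I),\quad\diag(O_1,O_2),\quad\diag(I,O_2)
\]
in this order. The linearized map over one period splits into one block for each monomial:
\[
\begin{bmatrix}\frac12&-\frac34\\[2pt]0&0\end{bmatrix},\quad
\begin{bmatrix}\frac12&-\frac12\\[2pt]-\frac3{10}&\frac35\end{bmatrix},\quad
\begin{bmatrix}\frac12&-\frac14\\[2pt]-\frac15&\frac35\end{bmatrix}.
\]
The spectral radii are $0.5$ and approximately $0.94$ and $0.78$. By Lemma~\ref{lem:real}, a multisine realizing this sequence stabilizes the equilibrium. Without the last three windows, the first block would have the eigenvalue $1.1$. Stability thus comes from windows in which no critic's evaluation error decreases.

\section{Conclusion}
In a differential game, the probing signal can decide whether ADP converges and to which equilibrium. For gradient critics with an offset weight, distinct learning rates and finite evaluation windows, a band-limited multisine locally stabilizes any nondegenerate equilibrium, up to the approximation error of the critics. For generic LQ games with scalar inputs and at least three states, switching extends convergence to almost all stabilizing initial weights.

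Both theorems assume that an equilibrium exists. They give no bounds on the number of sinusoids or on the learning time, and the first phase of Theorem~\ref{th:global} is a search. Finding efficient signals remains open.

\appendices
\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
For a multisine with steady-state regressor $\sigma=\sum_\nu s_\nu e^{\ii\nu t}$, summed over distinct frequencies, put
\begin{equation}
G=\sum_\nu\frac{\ii\nu}{\kappa+\ii\nu}\,\bar s_\nu s_\nu\T .
\end{equation}
This matrix is real. It is polynomial in the input coefficients and continuous in $A_c$. Moreover,
\[
v\T Gv=\sum_\nu\frac{\nu^2|s_\nu\T v|^2}{\kappa^2+\nu^2}\geq0,\qquad\lim_{\kappa\to\infty}\kappa G=\Lambda,
\]
and the limit is uniform on $\mathcal A$. A \emph{word} is a finite product of matrices $\diag(e^{-s\gamma_1G},\dots,e^{-s\gamma_NG})$ with $s\geq0$ and admissible multisines.

\emph{Step 1: Rotations.} With $\Lambda$ in place of $G$, the closure of these products is a closed subsemigroup of the compact group $SO(h)^N$. It is therefore a subgroup, and by Lemma~\ref{lem:area} it is the whole group. Multiply the durations by $\kappa$ and use compactness of $\mathcal A\times SO(h)^N$. For any given accuracy and all large $\kappa$, every rotation is then approximated by a word, for every $A_c\in\mathcal A$.

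\emph{Step 2: Damping.} A multisine with $\Lambda\neq0$ has $\tr G>0$. Given $\lambda>0$, a suitable duration yields blocks $W_i$ with $\|W_i\|\leq1$ and $\det W_i=e^{-\lambda h\gamma_i}$. Their polar decompositions are $W_i=O_ie^{-Y_i}$, with $O_i\in SO(h)$, $Y_i\succeq0$ and $\tr Y_i=\lambda h\gamma_i$.

Let $\mathcal F$ be the group of signed permutation matrices of determinant one. Since $h\geq3$, the average of $\Pi Y_i\Pi\T$ over $\Pi\in\mathcal F$ is $\lambda\gamma_iI$. Hence
\[
\prod_{\Pi\in\mathcal F}\Pi\,O_i\T W_i\,\Pi\T=I-|\mathcal F|\lambda\gamma_iI+O(\lambda^2),
\]
with a constant independent of $\kappa$ and $A_c$. For $\lambda=t/(M|\mathcal F|)$, the $M$-th power is $e^{-t\gamma_i}I+O(1/M)$. Fix a large $M$, and then replace the rotations by words using Step~1. For all large $\kappa$ and all $A_c\in\mathcal A$, each $\Psi_k$ is now within $\rho/4$ of a word.

\emph{Step 3: A single multisine.} Fix $\kappa$, and let $L$ be the period of the sequence. The words for $A_c$ have accuracy $\rho/2$ on a neighborhood of $A_c$. Finitely many such neighborhoods cover $\mathcal A$, and we treat each separately. Pad all words with zero input to a common duration $\tau_0$.

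Concatenating the $L$ words gives finitely many carriers $\omega$ with piecewise constant, $L\tau_0$-periodic coefficients $a_\omega(s)$. Replace these coefficients by Fej\'er means of high order. They converge boundedly in $L^1$. So the transition matrices of
\begin{equation}\label{eq:avg}
\mathrm dw_i/\mathrm ds=-\gamma_iG(s)w_i
\end{equation}
over $[k\tau_0,(k+1)\tau_0]$ are within $3\rho/4$ of $\Psi_k$, where $G(s)$ belongs to the frozen coefficients $a_\omega(s)$. Set
\[
\tau=\tau_0/\eta,\qquad\hat u(t)=\textstyle\sum_\omega a_\omega(\eta t)e^{\ii\omega t}.
\]
This is a multisine whose frequencies are within $O(\eta)$ of the carriers. Fej\'er means are convex combinations, so $|\hat u|\leq1$. Thus $\hat u$ is admissible for small $\eta$.

\emph{Step 4: Averaging.} Let $\|e^{A_ct}\|\leq C_0e^{-c_0t}$ on $\mathcal A$, and put $\bar x=C_0\|B\|/c_0+2$. The bound on the state holds once $\tau$ is large.

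In window $k$, write $\mathcal R$ for terms that are $O(\eta+e^{-c(t-k\tau)})$ for some $c>0$, uniformly in $k$ and $A_c$. Stability of \eqref{eq:lin} gives $\sigma=\sum_\nu s_\nu(\eta t)e^{\ii\nu t}+\mathcal R$. Consider the homogeneous form of \eqref{eq:critic} with $|w_i(k\tau)|=1$. By \eqref{eq:energy}, $|w_i|\leq1$. Hence $\beta_i$ is bounded and $\dot w_i=O(\eta)$. Solving the stable equation for $\beta_i$ yields
\[
\delta_i=\sum_\nu\frac{\ii\nu}{\kappa+\ii\nu}\,s_\nu(\eta t)\T w_i\,e^{\ii\nu t}+\mathcal R .
\]
It follows that
\[
\dot w_i=-\eta\gamma_i\Big(G(\eta t)+\sum_{\nu\neq0}G_\nu(\eta t)e^{\ii\nu t}\Big)w_i+\eta\mathcal R,
\]
with finitely many smooth periodic $G_\nu$. Over any part of the window, $\eta\mathcal R$ integrates to $O(\eta)$. The same holds for the oscillating terms, after integration by parts. By Gronwall's inequality, $\Phi^k$ is within $O(\eta)$ of the transition matrix of \eqref{eq:avg}. \hfill$\square$

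\section{Proof of Lemma~\ref{lem:sched}}\label{app:sched}
We use three classical results.
\begin{itemize}
\item[(F1)] A complex matrix Lie algebra that acts irreducibly and contains a matrix of rank one is $\mathfrak{sl}$ or $\mathfrak{sp}$, possibly extended by the scalars (Cartan; see \cite{GQS}).
\item[(F2)] For each matrix size there is a noncommutative polynomial without constant term whose values on real matrices are scalar and not all zero \cite{Formanek}.
\item[(F3)] Every automorphism of $\mathfrak{sl}_m(\R)$ has the form $X\mapsto UXU^{-1}$ or $X\mapsto-UX\T U^{-1}$ \cite[Chs.~IX, X]{Jacobson}.
\end{itemize}

\emph{Step 1: Available directions.} In the Banach algebra $C(\mathcal J,\R^{m\times m})$, let $\mathcal S$ be the closed semigroup generated by the functions $J\mapsto S(\Psi,J)$, with $\Psi$ a damped rotation. Let $\mathcal W=\{Z:e^{tZ}\in\mathcal S\ \forall t\geq0\}$.

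If $\mathcal S$ contains a curve $I+\lambda Z+o(\lambda)$, $\lambda\downarrow0$, taking powers gives $Z\in\mathcal W$. Applying this to products and group commutators shows that $\mathcal W$ is a closed convex cone and that $\mathfrak h=\mathcal W\cap-\mathcal W$ is a closed Lie algebra. The choices $\Psi=e^{-\lambda\Gamma}$ and $\Psi=e^{\lambda K}$ give $-\Gamma J\in\mathcal W$ and $KJ\in\mathfrak h$ for $K\in\mathfrak k$. Moreover,
\[
S(e^{-\lambda K},J)S(e^{\lambda K},J)=I+\lambda^2(K^2-KJK)J+O(\lambda^3).
\]
Let $i\neq j$, $K_i\in\mathfrak k_i$ and $K_j\in\mathfrak k_j$, and put $X=K_iJ$, $Y=K_jJ$. Since $J_{ii}=J_{jj}=I$, the coefficient of $\lambda^2$ for $K=K_i\pm K_j$ is $\mp(XY+YX)$. As also $[X,Y]\in\mathfrak h$, we obtain $XY\in\mathfrak h$.

\emph{Step 2: One connected matrix.} Fix a connected, invertible $J$. Let $\mathfrak g$ be the Lie algebra generated by the values at $J$ of all these $X$ and $XY$. We claim that $\mathfrak g\supseteq\mathfrak{sl}_m(\R)$.

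Let $E_i\subset\mathbb C^m$ be the coordinate space of player $i$. The algebra $\mathfrak k_iJ$ acts on $E_i$ as $\so(h)$, hence irreducibly. A nonzero $\mathfrak g$-invariant subspace contains some $v$ with $(Jv)_i\neq0$, so it contains $E_i$. It then contains $E_j$ whenever $J_{ji}\neq0$. Thus $\mathfrak g$ is irreducible over $\mathbb C$.

Choose $i\neq j$ and $a,b$ with $a\T J_{ij}b\neq0$. Choose $a'$ independent of $a$, and $b'\neq0$ with $a\T J_{ij}b'=(a')\T J_{ij}b'=0$. For $K_i=a\wedge a'$ and $K_j=b\wedge b'$, the matrix $K_iJ_{ij}K_j=(K_iJ_{ij}b)(b')\T$ has rank one, and so has $XY$.

The symplectic cases of (F1) cannot occur. In them, the simple algebra $\mathfrak k_1J$ would preserve a nondegenerate skew form. It acts as $\so(h)$ on $E_1$ and trivially on the complement $\{v:(Jv)_1=0\}$. So $E_1$ lies in the kernel of every invariant skew form. This proves the claim.

\emph{Step 3: A family of connected matrices.} Let $\mathfrak h_0$ consist of the elements of $\mathfrak h$ whose trace vanishes identically. By Step~2, evaluation at each $J$ maps $\mathfrak h_0$ onto $\mathfrak{sl}_m(\R)$. Let $\mathcal C$ be the closed unital algebra of continuous scalar functions $\psi$ with $\psi\mathfrak h_0\subseteq\mathfrak h_0$. Write $J\sim J'$ if $\mathcal C$ does not separate $J$ and $J'$.

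If $J\sim J'$, the two evaluations have the same kernel. Otherwise, by simplicity, the ideal of elements vanishing at $J'$ would take all values in $\mathfrak{sl}_m(\R)$ at $J$. By Burnside's theorem, the associative algebra generated by the adjoint operators of this ideal would take all values in $\operatorname{End}(\mathfrak{sl}_m(\R))$ at $J$. Its elements preserve $\mathfrak h_0$. Inserting suitable ones into the polynomial of (F2) would give $\psi\in\mathcal C$ with $\psi(J)\neq0=\psi(J')$.

Hence an automorphism $\alpha$ satisfies $Z(J')=\alpha(Z(J))$ for all $Z\in\mathfrak h_0$. Extend $\alpha$ to all matrices by its formula in (F3). Taking brackets with $\mathfrak h_0$ shows that $Z(J')-\alpha(Z(J))$ is scalar for every $Z\in\mathfrak h$.

Suppose that $\alpha$ has the second form in (F3). Since $X,Y\in\mathfrak h_0$ and $XY\in\mathfrak h$, the matrix $XY+YX$ is then scalar at $J'$. But for the choice in Step~2, made at $J'$, it is nonzero and has rank at most $4<m$. So $\alpha$ is a conjugation and preserves squares. Now $(K_iJ)^2=K_i^2J$, and $\Gamma$ is a linear combination of matrices $K_i^2$. Let $\bar\gamma$ be the mean of the $\gamma_i$. The traceless function
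\[
Z_0(J)=\Gamma J-\bar\gamma I
\]
therefore satisfies $Z_0(J')=\alpha(Z_0(J))$.

Consequently, on each equivalence class $Z_0$ agrees with an element of $\mathfrak h_0$, and it is close to that element on nearby classes. By the Stone--Weierstrass theorem, $\mathcal C$ consists of all continuous functions on the compact Hausdorff space $\mathcal J/{\sim}$. A partition of unity on this space approximates $Z_0$ uniformly by elements of $\mathfrak h_0$. So $Z_0\in\mathfrak h_0$, and
\[
-\bar\gamma I=-\Gamma J+Z_0\in\mathcal W .
\]
Thus $e^{-t}I\in\mathcal S$ for all $t\geq0$, which gives \eqref{eq:contr}.

\emph{Step 4: One arbitrary matrix.} Let $\mathcal J=\{J\}$. Order the strongly connected components so that $J$ is block triangular. Its diagonal blocks are invertible. For a component with one player, the diagonal block of $-\Gamma J$ is $-\gamma_iI$. For a larger component, Step~2 gives elements of $\mathfrak h$ that vanish outside its rows and have any prescribed traceless diagonal block. Adding such elements to $-\Gamma J$ gives a block triangular $Z\in\mathcal W$ whose diagonal blocks are negative multiples of $I$. Then $e^{tZ}\to0$, which gives \eqref{eq:contr}. \hfill$\square$

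\section{Proof of Lemma~\ref{lem:sigma}}\label{app:sigma}
The stabilizing gains are the image, under $(X,Y)\mapsto YX^{-1}$, of the convex set
\[
X\succ0,\qquad AX+XA\T-BY-Y\T B\T\prec0 .
\]
For scalar inputs, the linear map $\theta\mapsto F(\theta)$ is onto. Hence $\Theta$ is connected.

Put $T_i=\partial\pi_i/\partial\theta_i$. If $d_i\neq0$, the fields $Kd$ with $K\in\mathfrak k_i$ span the hyperplane $d_i^\perp$ in the weights of player $i$. Let two of them have the values $v=Kd_i$ and $v'=K'd_i$. Their bracket is $K'(I-T_i)v-K(I-T_i)v'$, and its inner product with $d_i$ is $(v')\T(T_i-T_i\T)v$. So $\theta\in\Sigma$ implies that, for some $i$,
\begin{equation}\label{eq:bad}
d_i=0\quad\text{or}\quad T_i-T_i\T=d_i\wedge a\ \text{ for some }a .
\end{equation}

For $v\in\R^h$, let $\partial v$ be the linear form $B_i\T\nabla(v\T\phi)$. The map $\partial$ is onto the space of linear forms. Differentiating the identity $\sigma\T\pi_i+r_i=0$ with respect to $\theta_i$ gives
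\[
\sigma\T T_iv=-\frac{1}{2R_{ii}}\,\ell\cdot\partial v,\qquad\ell=\partial d_i .
\]
Fix $\theta$. Then $T_i$ depends only on $\ell$. For $\ell\neq0$, its kernel is $\ker\partial$, and its image determines $\ell$ up to a scalar factor. A symmetric $T_i$ has the image $(\ker\partial)^\perp$. So the forms $\ell$ with symmetric $T_i$ lie on one line, and the corresponding $d_i$ form a set of dimension at most $h-n+1\leq h-2$.

For any other $\ell$, \eqref{eq:bad} forces $T_i-T_i\T$ to have rank two and $d_i$ to lie in its image. The equation $\partial d_i=\ell\neq0$ leaves at most a line in this plane. These $d_i$ form a set of dimension at most $n+1$. Since $h=n(n+1)/2$ and $n\geq3$, this is again at most $h-2$.

For fixed $\theta$, the map $Q_i\mapsto d_i$ is an affine bijection from the symmetric matrices onto $\R^h$. The semialgebraic set of all $(Q,\theta)$ with $\theta\in\Sigma$ therefore has codimension at least two. The same holds for its fiber over almost every $Q$. \hfill$\square$

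\begin{thebibliography}{99}
\bibitem{Boyd} S. Boyd and S. S. Sastry, ``Necessary and sufficient conditions for parameter convergence in adaptive control,'' \emph{Automatica}, vol.~22, 1986.
\bibitem{Vamvoudakis} K. G. Vamvoudakis and F. L. Lewis, ``Multi-player non-zero-sum games: Online adaptive learning solution of coupled Hamilton--Jacobi equations,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{Liu} D. Liu, H. Li, and D. Wang, ``Online synchronous approximate optimal learning algorithm for multi-player non-zero-sum games with unknown dynamics,'' \emph{IEEE Trans. Syst., Man, Cybern., Syst.}, vol.~44, 2014.
\bibitem{Karg} P. Karg, F. K\"opf, C. A. Braun, and S. Hohmann, ``Excitation for adaptive optimal control of nonlinear systems in differential games,'' arXiv:2105.02260, 2021.
\bibitem{Wang} P. Wang, N. Li, J. Fan, T. Shen, and Z. Q. Xu, ``Certified Nash equilibrium learning for nonzero-sum jump-diffusion games: Policy iteration and off-policy Q-learning,'' arXiv:2611.21272, 2026.
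\bibitem{LiGajic} T.-Y. Li and Z. Gajic, ``Lyapunov iterations for solving coupled algebraic Riccati equations of Nash differential games and algebraic Riccati equations of zero-sum games,'' in \emph{New Trends in Dynamic Games and Applications}. Birkh\"auser, 1995.
\bibitem{Nortmann} B. Nortmann, A. Monti, M. Sassano, and T. Mylvaganam, ``Nash equilibria for linear quadratic discrete-time dynamic games via iterative and data-driven algorithms,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{Mazumdar} E. Mazumdar, L. J. Ratliff, M. I. Jordan, and S. S. Sastry, ``Policy-gradient algorithms have no guarantees of convergence in linear quadratic games,'' arXiv:1907.03712, 2019.
\bibitem{Hambly} B. Hambly, R. Xu, and H. Yang, ``Policy gradient methods find the Nash equilibrium in $N$-player general-sum linear-quadratic games,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{Hart} S. Hart and A. Mas-Colell, ``Uncoupled dynamics do not lead to Nash equilibrium,'' \emph{Amer. Econ. Rev.}, vol.~93, 2003.
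\bibitem{Toonsi} S. A. Toonsi and J. S. Shamma, ``Higher-order uncoupled dynamics do not lead to Nash equilibrium---except when they do,'' arXiv:2304.04282, 2023.
\bibitem{Mahesh} K. Mahesh, R. Zhang, M. R. Benjamin, and G. Zardini, ``Metric-based equilibrium selection in noncooperative differentiable games,'' arXiv:2610.07307, 2026.
\bibitem{PG} ``On policy gradient dynamics in linear quadratic games,'' arXiv:2612.18251, 2026.
\bibitem{Meerkov} S. M. Meerkov, ``Principle of vibrational control: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, 1980.
\bibitem{Crauel} H. Crauel, T. Damm, and A. Ilchmann, ``Stabilization of linear systems by rotation,'' \emph{J. Differential Equations}, vol.~234, 2007.
\bibitem{LiKhaneja} J.-S. Li and N. Khaneja, ``Ensemble control of Bloch equations,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.
\bibitem{Shumailov} I. Shumailov \emph{et al.}, ``Manipulating SGD with data ordering attacks,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2021.
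\bibitem{Heymann} M. Heymann, ``Comments `On pole assignment in multi-input controllable linear systems','' \emph{IEEE Trans. Autom. Control}, vol.~13, 1968.
\bibitem{Jurdjevic} V. Jurdjevic, \emph{Geometric Control Theory}. Cambridge Univ. Press, 1997.
\bibitem{GQS} V. Guillemin, D. Quillen, and S. Sternberg, ``The classification of the irreducible complex algebras of infinite type,'' \emph{J. Analyse Math.}, vol.~18, 1967.
\bibitem{Formanek} E. Formanek, ``Central polynomials for matrix rings,'' \emph{J. Algebra}, vol.~23, 1972.
\bibitem{Jacobson} N. Jacobson, \emph{Lie Algebras}. Interscience, 1962.
\end{thebibliography}
\end{document}
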